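# Multifidelity Weightings Match the Simulation Efficiency of Unbiased Algorithms on Independent Proposals

Claude

*Autonomous unpublished manuscript*

## Abstract

Multifidelity likelihood-free inference predicts the weight of each parameter proposal from cheap models, and corrects the prediction at random using the model of interest. Other algorithms save simulations by letting proposals interact: they stratify, balance, pair, or learn as they run. Existing efficiency bounds compare such algorithms with an ideal prediction, which may be impossible to learn or to evaluate. We give a constructive comparison.

Consider any unbiased algorithm that allocates simulations from a suite of coupled, finite-precision models among $N$ independent proposals, with a budget covering at least one run of the whole suite. We convert it into a multifidelity weighting that treats one proposal at a time, and whose product of simulation cost and variance is at most $1+\eta$ times that of the algorithm. The weighting is evaluated by replaying the algorithm on stored simulations, and can be fitted by least squares. The number of replays is polynomial in $N$, $1/\eta$ and the number of admissible subsets of models. It does not depend on the dimension or regularity of the simulators.

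For a hierarchy of models with fixed costs, we also remove unbiasedness. Any algorithm that reliably estimates a posterior expectation to within $\delta$ is matched up to a universal constant, provided that its proposals and budget suffice for of order $1/\delta$ high-fidelity runs. The polynomial overheads are large, so these results identify what multifidelity methods can achieve and do not provide a practical sampler.

## 1 Introduction

Many stochastic models in the sciences can be simulated but have no tractable likelihood. Calibrating them against data requires many simulations, and the cost of these often decides whether inference is possible. Multifidelity methods (Peherstorfer et al., 2018) reduce this cost by moving most of the work to cheaper approximations of the model.

Building on lazy and multifidelity approximate Bayesian computation (Prangle, 2016; Prescott and Baker, 2020), Prescott, Warne and Baker (2021) gave a general multifidelity weighting for likelihood-free inference. A low-fidelity weight $\omega_{\rm lo}$ is corrected by a random number of high-fidelity simulations, with mean $\mu(\theta,y_{\rm lo})$. They found the best $\mu$ for a given $\omega_{\rm lo}$, and showed that the method pays when $\omega_{\rm lo}$ is cheap and accurate enough. They left open how to learn $\mu$ in high dimensions, how to adjust $\omega_{\rm lo}$, and how to use several approximations.

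Behind these questions lies a more basic one: is a good low-fidelity prediction *necessary* for a speed-up? An algorithm could inspect a whole batch of proposals and choose a balanced subset to simulate (Deville and Tillé, 2004). It could pair proposals whose errors cancel, or let each decision depend on all earlier results. Such an algorithm need not contain a prediction of anything, and might succeed where no usable multifidelity weighting exists.

Classical efficiency theory does not exclude this. The bounds of Godambe and Joshi (1965) and Robins et al. (1994) are attained by corrections built from true conditional moments. Armstrong (2022), Ao et al. (2024) and Li and Simchi-Levi (2026) develop such bounds for dependent, prediction-guided and sequential designs. But a conditional moment of a simulator can be as hard to obtain as the simulation itself. If the random seed is visible, for instance, the conditional variance is zero, and the bound suggests that almost no high-fidelity runs are needed. Work on optimal allocation among several approximations (Schaden and Ullmann, 2020; Cowen-Breen et al., 2026; Brawand et al., 2026) takes the predictors as given.

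In this paper we show that, for independent proposals, a speed-up always yields a prediction. From an unbiased algorithm, used as a black box, we construct a multifidelity weighting with essentially the same simulation cost and variance. Its size and training cost are bounded independently of the dimension. For hierarchies, a comparable weighting also exists for biased algorithms that carry an accuracy guarantee.

The proofs borrow from computational complexity. Placing one real input among simulated ones is the standard device of direct-sum theorems (Jain et al., 2010). The resulting allocation corresponds to the average propensity of Li and Simchi-Levi (2026). Replacing a conditional expectation by a function that passes all cheap tests goes back to Impagliazzo (1995) and Trevisan et al. (2009), and underlies the work of Vadhan and Zheng (2012) and Hébert-Johnson et al. (2018). Marcussen et al. (2025) use this idea to characterise efficient testing from independent samples. Our contribution is a Cramér–Rao argument that survives this replacement when data are bought adaptively, together with the weighting it produces.

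### 1.1 Outline

Section 2 defines the algorithms under comparison. Section 3 introduces multifidelity weightings for suites of models and states the main results. Section 4 constructs the weighting and shows how to train it. Section 5 gives an example showing that independent proposals, and storage that grows with $N$, are both needed. Section 6 discusses limitations, and Appendix A contains the main proofs.

## 2 Likelihood-free inference

### 2.1 Suites of models

We have $L$ coupled models, of which model $L$ is the model of interest. The *record* of a proposal is
$$\xi=(x,y_1,\dots,y_L).$$
Here $x$ contains the parameter $\theta\sim q$ and anything else generated for every proposal, such as a seed or a first low-fidelity simulation. The entry $y_l$ is the output that model $l$ would give. It may comprise several simulations, as in synthetic likelihood.

Records have law $P$ on a set $\Xi$. We take $\Xi$ to be finite, as it is for computer output. None of our bounds depends on its size.

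Simulating the models in $S\subseteq[L]=\{1,\dots,L\}$ reveals $\xi_S=(x,(y_l)_{l\in S})$. Let $\mathcal S$ be the family of sets that can be simulated, with $[L]\in\mathcal S$, and write $B=|\mathcal S|$. A *hierarchy* has $\mathcal S=\{\{1,\dots,l\}:0\le l\le L\}$, so that $B=L+1$. Costs satisfy $0\le c(S,\xi)\le c([L],\xi)$, and we put $\bar c=\mathbf E\,c([L],\xi)$.

For a prior $\pi$ and a likelihood-free weighting $\omega_{\rm hi}\ge0$, let $w=\pi(\theta)\omega_{\rm hi}(\theta,y_L)/q(\theta)$, and assume that $Z=\mathbf E(w)>0$. The goal is the posterior expectation $\bar G=\mathbf E(wG)/Z$ of a function $G(\theta)$. To first order, the error of importance sampling is the sample mean of
$$F(\xi)=w\,\big(G(\theta)-\bar G\big)/Z. \tag{1}$$
Except in Theorem 5, our results hold for any function $F:\Xi\to\mathbb R$. We write $\psi=\mathbf E(F)$, which is zero for (1).

### 2.2 Batch algorithms

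A *batch algorithm* $\mathcal A$ is given $N$ independent records, of which it initially sees only $x_1,\dots,x_N$. It requests simulations one at a time. Each request may depend on a random seed and on everything revealed so far, for all proposals. On every input it stops, having simulated a set $S_i\in\mathcal S$ for proposal $i$, and returns a number $T$ of finite variance.

Following Prescott, Warne and Baker (2021), we count simulation cost alone, and measure performance by
$$\mathcal J_{\mathcal A}=C\,\mathrm{Var}(T),\qquad C=\mathbf E\sum_{i=1}^N c(S_i,\xi_i).$$

Some validity requirement is needed, because a constant output has no variance. Define
$$\phi(\xi)=\sum_{i=1}^N\big[\mathbf E(T\mid \xi_i=\xi)-\mathbf E(T)\big],\qquad b=\|\phi-(F-\psi)\|_{L^2(P)}.$$
Perturb $P$ to $(1+th)P$, where $\mathbf E(h)=0$. At $t=0$ the derivative of $\mathbf E(T)$ is $\mathbf E(h\phi)$, and that of the target is $\mathbf E(hF)$. Thus $b$ is the norm of the derivative of the bias. We call $\mathcal A$ *unbiased* if $b=0$, which is only a first-order requirement.

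#### 2.2.1 Example: Algorithms that return weights

Suppose that $\mathcal A$ returns weights $\hat w_i$ with $\mathbf E(\hat w_i\mid\xi_1,\dots,\xi_N)=w(\xi_i)$. The linearisation of its self-normalised estimate is
$$T=\bar G+\frac1{NZ}\sum_i\hat w_i\big(G(\theta_i)-\bar G\big),$$
and this has $b=0$.

This covers stratified and balanced subsampling with inverse-probability weights. It also covers multifidelity schemes whose surrogates and allocation rules are learned from earlier proposals. A bounded number of repeated high-fidelity runs can be included by listing them as separate models, using them in random order, and taking $\omega_{\rm hi}$ to be their average weight.

## 3 Multifidelity inference

### 3.1 Multifidelity weightings

**Definition 1.** A *multifidelity weighting* for $F$ consists of functions $p_S(\xi_S)\ge0$ and $W_S(\xi_S)$, for $S\in\mathcal S$, with $p_{[L]}>0$ and
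$$\sum_Sp_S=1,\qquad \sum_Sp_SW_S=F\qquad\text{for every }\xi\in\Xi. \tag{2}$$
It comes with a procedure that, conditional on $\xi$, simulates exactly the models in $S$ with probability $p_S$, and returns $W=W_S$. Its performance is $\mathcal J_{\rm mf}=\mathbf E\,c(S,\xi)\cdot\mathrm{Var}(W)$.

To use $W$ for inference, write (1) as $F=\Delta(\theta)\omega_{\rm hi}$. Set $\omega_{\rm mf}=W/\Delta$ where $\Delta\ne0$, and $\omega_{\rm mf}=\omega_{\rm hi}\mathbf I(S=[L])/p_{[L]}$ elsewhere. Then $\mathbf E(\omega_{\rm mf}\mid\xi)=\omega_{\rm hi}$, whatever the law of the records. Self-normalised importance sampling with $\omega_{\rm mf}$ is therefore consistent, and its asymptotic variance is $\mathbf E(\Delta^2\omega_{\rm mf}^2)\le\mathrm{Var}(W)$.

For a hierarchy, Definition 1 gives the familiar randomised telescoping sum (see also Rhee and Glynn, 2015). Index the sets by their level $l$. Let $I_l$ indicate that level $l$ is reached, and let $\nu_l=1-\sum_{k<l}p_k$ be its conditional probability.

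**Proposition 2.** *For a hierarchy and given probabilities $p_l$, the multifidelity weightings are exactly the variables*
$$W=m_0+\sum_{l=1}^L\frac{I_l}{\nu_l}(m_l-m_{l-1}),$$
*where $m_l$ is a function of $(x,y_1,\dots,y_l)$ and $m_L=F$. They satisfy $|W|\le2\max_l|m_l|/p_L$ and*
$$\mathrm{Var}(W\mid\xi)=\sum_{l<L}(F-m_l)^2\Big(\frac1{\nu_{l+1}}-\frac1{\nu_l}\Big). \tag{3}$$

*Proof.* The relations $m_0=W_0$ and $m_l=m_{l-1}+\nu_l(W_l-W_{l-1})$ are invertible, and give $m_L=\sum_lp_lW_l$. This proves the representation. Summation by parts gives
$$W=F\frac{I_L}{\nu_L}-\sum_{l<L}m_l\Big(\frac{I_{l+1}}{\nu_{l+1}}-\frac{I_l}{\nu_l}\Big)=F+\sum_{l<L}(F-m_l)\Big(\frac{I_{l+1}}{\nu_{l+1}}-\frac{I_l}{\nu_l}\Big).$$
In the first expression, the absolute values of the coefficients sum to at most $2/\nu_L=2/p_L$. In the second, conditional on $\xi$, the brackets are martingale differences with variances $1/\nu_{l+1}-1/\nu_l$. ∎

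With two models, $x=(\theta,y_{\rm lo})$ and $L=1$, we obtain
$$W=m(x)+\frac{M}{\mu(x)}\big(F-m(x)\big),\qquad M\sim\mathrm{Bernoulli}(\mu(x)). \tag{4}$$
This is the weighting of Prescott, Warne and Baker (2021) with Bernoulli $M$ and $m=\Delta\,\omega_{\rm lo}$.

### 3.2 Comparing performance: Unbiased algorithms

A *replay* of $\mathcal A$ is an execution of its code in which requests are answered from outputs already held. A replay requires no simulation. Our main result is the following.

**Theorem 3.** *Let $\mathcal A$ be a batch algorithm, let $0<\epsilon\le1/8$, and set $s^2=N\,\mathrm{Var}(T)$ and $R=\lceil4BN^2\epsilon^{-8}\rceil$. From a random library of at most $RN$ complete records, and a suitable table of $RNB+1$ numbers, Algorithm 1 defines a multifidelity weighting. Averaged over the library, it satisfies*
$$\mathbf E\,c(S,\xi)\le\frac CN+3\epsilon\bar c,\qquad \mathbf E(W-\psi)^2\le\Big((1+6\epsilon)s+\frac b{\sqrt\epsilon}\Big)^2. \tag{5}$$
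*Apart from simulating the models in $S$, each evaluation takes at most $R+1$ executions of the code of $\mathcal A$ and $O(RN)$ arithmetic operations.*

When $b=0$, the average of $N$ independent weights therefore has essentially the cost and variance of $\mathcal A$. The comparison holds at finite $N$, with no smoothness or accuracy assumption on any model.

**Corollary 4.** *Let $\mathcal A$ be an unbiased batch algorithm with $C\ge\bar c$, and let $0<\eta\le1$. There is a multifidelity weighting with*
$$\mathcal J_{\rm mf}\le(1+\eta)\,\mathcal J_{\mathcal A},$$
*whose numbers of stored records, replays and operations are polynomial in $N$, $B$ and $1/\eta$. With two models it has the form (4). In that case, at the price of a further factor $1+\eta$, the function $\mu$ can be taken to be piecewise constant on $O(\eta^{-1}\log(2N/\eta))$ cells.*

*Proof.* Take $\epsilon=\eta/(32N)$. By the Cauchy–Schwarz inequality, for some library the product of cost and variance is at most the product of the bounds in (5). This is at most $(1+6\epsilon)^2(1+3\epsilon N)\mathcal J_{\mathcal A}\le(1+\eta)\mathcal J_{\mathcal A}$.

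With two models, Algorithm 1 gives $\mu\ge\epsilon$. Keep $m$ fixed and round $\mu$ up to the nearest number $(1+\eta)^{-k}$, for integer $k\ge0$. By (3) the variance does not increase, and the cost grows by at most $1+\eta$. ∎

Read in reverse, Corollary 4 is a lower bound. If no pair $(m,\mu)$ of the stated complexity comes within a factor $1+\eta$ of a performance level, then $\mathcal A$ does not reach that level. It also shows that a piecewise-constant mean function needs few cells in any dimension, provided that the cells are allowed to have complicated shapes.

### 3.3 Comparing performance: Reliable algorithms

An algorithm may be biased and still carry a guarantee. For a law $Q$ on $\Xi$, write $\bar G(Q)=\mathbf E_Q(wG)/\mathbf E_Q(w)$. We call $\mathcal A$ *$\delta$-reliable* if
$$\Pr\nolimits_Q\big(|T-\bar G(Q)|\le\delta\big)\ge0.9\qquad\text{whenever }\tfrac12P\le Q\le\tfrac32P.$$
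Its cost need only be small under $P$.

**Theorem 5.** *Consider a hierarchy in which reaching level $l$ has a fixed cost $c_l$, where $0=c_0\le\dots\le c_L$ and $c_L>0$. Let $F$ be given by (1), let $H=\max|F|$, and let $0<\delta\le H$. Suppose that $\mathcal A$ is a $\delta$-reliable batch algorithm with expected cost at most $C$ under $P$, where*
$$N\ge H/\delta,\qquad C\ge c_LH/\delta.$$
*Then there is a multifidelity weighting for which the average of $N$ independent weights has expected cost at most $30C$ and standard deviation at most $30\delta$. Its numbers of stored records, replays and operations are polynomial in $N$ and $L$.*

The constant does not depend on the number of models. The conditions on $N$ and $C$ are of order $1/\delta$, whereas ordinary Monte Carlo uses of order $1/\delta^2$ high-fidelity runs.

Theorems 3 and 5 are proved in Appendix A.

## 4 Multifidelity implementation

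### 4.1 Replaying an algorithm

The *view* of proposal $i$ is $\tau_i=(S_i,(\xi_i)_{S_i})$. Its *context* consists of the seed of the algorithm and the complete records of all the other proposals.

**Lemma 6.** *For a fixed context, the event $\{S_i=S\}$ depends on $\xi_i$ only through $(\xi_i)_S$. The context and $\tau_i$ determine the whole run. Conditional on the context and on $\tau_i=(S,\xi_S)$, the record $\xi_i$ has law $P(\cdot\mid\xi_S)$.*

*Proof.* Change any outputs of proposal $i$ that the run does not request. By induction on the requests, the run is unchanged. This gives the first two claims. The third follows from the first, since $\xi_i$ is independent of its context. ∎

We now place a new proposal into stored contexts and observe what the algorithm does. To ensure exploration, we use a modified algorithm $\mathcal A'$ whose seed includes $\chi\sim\mathrm{Bernoulli}(1-\epsilon)$. If $\chi=1$, it runs $\mathcal A$. Otherwise it draws every $S_i$ uniformly from $\mathcal S$, and we read $\chi T$ as zero.

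The *library* consists of $R$ independent pairs. Pair $r$ is a uniform position $I^r\in\{1,\dots,N\}$ and a context of $\mathcal A'$ for that position, drawn under $P$. Inserting a record $\xi$ at position $I^r$ produces sets $S^r_1(\xi),\dots,S^r_N(\xi)$ and an output $T^r(\xi)$. Write $S^r=S^r_{I^r}$ for the set assigned to the inserted record.

Given coefficients $a_0$ and $a(r,j,S)$, define
$$Y^r=\frac{N\chi^rT^r}{1-\epsilon}+\sum_{j=1}^Na(r,j,S^r_j),\qquad \hat p_S=\frac1R\sum_r\mathbf I(S^r=S), \tag{6}$$
$$p_S=(1-2\epsilon)\hat p_S+\frac\epsilon B+\epsilon\,\mathbf I(S=[L]), \tag{7}$$
$$U_S=\frac1R\sum_rY^r\,\mathbf I(S^r=S)\quad(S\ne[L]),\qquad U_{[L]}=F-a_0-\sum_{S\neq[L]}U_S. \tag{8}$$

> **Algorithm 1.** Multifidelity weighting by replay.
>
> 1. Generate $x$ for a new proposal.
> 2. With probability $\epsilon$, simulate all models. With probability $\epsilon$, simulate a uniformly chosen set in $\mathcal S$. Otherwise choose $r$ uniformly and run $\mathcal A'$ in context $r$, simulating whatever it requests for the new proposal. Let $S$ be the set simulated.
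> 3. Replay all $R$ contexts with the new proposal inserted. Abandon a replay if it requests an output of that proposal outside $S$, since then $S^r\ne S$.
> 4. Compute (6)–(8), and return $W=a_0+U_S/p_S$.

By Lemma 6, $p_S$ and $U_S$ are functions of $\xi_S$, and step 3 supplies what is needed to compute them. Equation (8) gives (2) for every library and every choice of coefficients. Poor training can therefore increase the variance, but cannot introduce bias.

### 4.2 Learning the coefficients

The weighting is affine in the coefficient vector $a$. Its features record which simulations the algorithm requests *for the other proposals* when the new one is present. Hence
$$\ell(a;\xi)=\sum_SU_S^2/p_S=\mathbf E\big((W-a_0)^2\mid\xi\big)$$
is a convex quadratic in $a$, which can be evaluated on any complete record. Training requires $F$ and $T$ to be computable. In Section 2.2.1, one may replace $\bar G$ and $Z$ by fixed pilot estimates in both, and $b$ remains zero.

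**Theorem 7.** *In the setting of Theorem 3, start from $a=0$ and take $n$ gradient steps on $\ell$, with step size $\epsilon^2/(4B^2)$ and a new independent complete record at each step. Use the average of the $n$ points at which gradients were taken. Averaged over the library and the training records, the cost bound in (5) holds, and the variance of the trained weighting is at most*
$$\frac1{1-\epsilon}\Big((1+6\epsilon)s+\frac b{\sqrt\epsilon}\Big)^2+O\Big(\frac{B^4N^5}{\epsilon^{16}}\Big)\frac{\psi^2+\mathbf E(T^2)}n,$$
*where the implied constant is universal.*

Thus the allocation is read from the algorithm, and the predictions are found by one convex regression. Neither step requires a consistent estimate of a conditional expectation.

## 5 Example: Antithetic pairing

Let $x=(j,z)$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$. The single expensive model returns $F=z\sigma_j$, for an unknown table $\sigma\in\{\pm1\}^d$. We may regard $(1+F)/2$ as an acceptance indicator. Cost is the number of high-fidelity runs.

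The *pairing algorithm* matches proposals $(j,1)$ with proposals $(j,-1)$ as far as possible. It simulates one uniformly chosen pair and one uniformly chosen unmatched proposal, where these exist. It then combines the pair's average and the unmatched value, weighted by the fractions of matched and unmatched proposals.

**Proposition 8.** *The pairing algorithm is unbiased, and $\mathcal J_{\mathcal A}\le3d/N$. For any fixed collection of at most $2^{d/6}$ pairs $(m,\mu)$, there is a table $\sigma$ for which every corresponding weighting (4) has $\mathcal J_{\rm mf}\ge1/16$.*

*Proof.* Conditional on the records, the mean of $T$ is the sample mean of $F$, so $b=0$. Every pair averages to zero, so $|T|$ is the unmatched fraction. If $n_{j,\pm}$ counts the proposals equal to $(j,\pm1)$, then
$$\mathbf E(T^2)\le\frac d{N^2}\sum_j\mathbf E(n_{j,+}-n_{j,-})^2=\frac dN.$$
At most three simulations are used, which gives the first claim.

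By (3), we may clip each $m$ to $[-1,1]$. For a uniformly random table, Hoeffding's inequality gives $\mathbf E(Fm)>1/2$ with probability at most $e^{-d/8}$. Since $2^{d/6}e^{-d/8}<1$, some table has $\mathbf E(Fm)\le1/2$ throughout the collection. For that table,
$$\mathbf E(\mu)\,\mathbf E\big((F-m)^2/\mu\big)\ge(\mathbf E|F-m|)^2=(1-\mathbf E(Fm))^2\ge\tfrac14.$$
Equation (3) gives $\mathrm{Var}(W)\ge\max\{1,\ \mathbf E((F-m)^2/\mu)-3\}$. Hence $\mathcal J_{\rm mf}\ge\max\{\mathbf E\mu,\ \tfrac14-3\mathbf E\mu\}\ge1/16$. ∎

The example has three consequences.

First, the ideal prediction $m=F$ allows $\mathcal J_{\rm mf}$ to be arbitrarily small, while weightings described by $d/6$ bits may all have $\mathcal J_{\rm mf}\ge1/16$. Classical efficiency bounds therefore cannot give Corollary 4.

Second, with $N=100d$, matching the pairing algorithm within a factor of two can require of order $N$ bits. Some storage that grows with $N$ is unavoidable, even though the pairing algorithm is a short program containing no surrogate.

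Third, an algorithm allowed to choose its inputs could simulate a random $(j,z)$ together with $(j,-z)$. It would have zero variance with two runs, for every $d$. No weighting of size independent of $d$ can match this, so the independence of the proposals cannot be dropped.

## 6 Discussion

Prediction followed by random correction might appear to be one variance reduction technique among many. We have shown that, for unbiased algorithms on independent proposals, it reproduces the simulation efficiency of all the others, with overhead polynomial in $N$, $B$ and the inverse tolerance. For hierarchies, the same holds up to a constant for reliable algorithms, under the conditions of Theorem 5. In this setting, finding a faster method and finding better low-fidelity predictions and allocation rules are the same problem, up to polynomial overhead.

The results have several limitations. The performance measure ignores arithmetic, and our bounds on replays and training are far too large for direct use. The library is a one-off cost that exceeds the budget of the original algorithm. The number $B$ is linear in $L$ for a hierarchy, but can be $2^L$ for an unordered suite. Theorem 5 is an existence result, and we have not proved it for unordered suites. Methods that move proposals in response to simulations, such as MCMC, lie outside our setting, and Section 5 shows that the results cannot extend to all methods that choose their inputs.

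A natural next question is how far the library can be reduced. The storage lower bound in Section 5 is linear in $N$, while Theorem 3 stores of order $N^3$ records for fixed $B$ and $\epsilon$.

## A Analytical results: Comparing performance

### A.1 Theorem 3

We begin with a lemma that holds for any batch algorithm. Let $I$ be an independent uniform position, and write $\tau=\tau_I$ and $\xi=\xi_I$. Lemma 6 implies:

$(\star)$ Any function of $I$, the context of $I$, and $\tau$ is conditionally independent of $\xi$ given $\tau$.

On the space of functions of $\tau$, with inner product $\langle g,g'\rangle=\mathbf E(g(\tau)g'(\tau))$, define
$$v=N\,\mathbf E(T-\mathbf ET\mid\tau),\qquad Kg=\mathbf E\Big(\sum_{j\ne I}g(\tau_j)\Bigm|\tau\Big),\qquad Dg=\mathbf E(g(\tau)\mid\xi)-\mathbf E\,g(\tau).$$
The operator $K$ is self-adjoint, because $\langle g,Kg'\rangle=N^{-1}\sum_{i\ne j}\mathbf E(g(\tau_i)g'(\tau_j))$. The operator $D$ is a contraction into the mean-zero functions of $\xi$, with adjoint $D^*h=\mathbf E(h(\xi)\mid\tau)$.

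By $(\star)$, $Dv=\phi$. So $v$ has the right conditional mean, but its variance may be large. The lemma removes the excess with a term $Ku$, which involves $u$ only at the views of the *other* proposals. This is what will allow $u$ to be stored as a table.

**Lemma 9.** *For $0<\epsilon\le1$ there is a function $u$ such that*
$$\|v-Ku\|^2+\epsilon^{-3}\|DKu\|^2+\epsilon^5\|u\|^2\le(1+\epsilon)N\,\mathrm{Var}(T).$$

*Proof.* We use two facts. First, for every $g$, the Cauchy–Schwarz inequality gives
$$\langle g,v\rangle^2=\Big[\mathbf E\Big((T-\mathbf ET)\sum_ig(\tau_i)\Big)\Big]^2\le N\,\mathrm{Var}(T)\,\big(\|g\|^2+\langle g,Kg\rangle\big). \tag{9}$$

Second, if $\mathbf E(h)=0$ and $k=D^*h$, then
$$\langle k,Kk\rangle=0. \tag{10}$$
Indeed, by Lemma 6, $k(\tau_i)$ is the conditional mean of $h(\xi_i)$ given $\tau_i$ and the context of $i$. For $j\neq i$ these determine $\tau_j$, while $\xi_i$ belongs to the context of $j$. Therefore
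$$\mathbf E\big(k(\tau_i)k(\tau_j)\big)=\mathbf E\big(h(\xi_i)k(\tau_j)\big)=\mathbf E\big(h(\xi_i)h(\xi_j)\big)=0.$$

Now let $u$ minimise the left-hand side of the lemma, with minimum value $\Psi$. Put $g=v-Ku$ and $k=\epsilon^{-3}D^*DKu$. The first-order condition is $K(g-k)=\epsilon^5u$. Taking its inner product with $u$ gives
$$\langle g,Ku\rangle=\epsilon^{-3}\|DKu\|^2+\epsilon^5\|u\|^2,$$
so that $\Psi=\langle g,v\rangle$.

Write $\alpha=\|g\|$, $\beta=\epsilon^{-3/2}\|DKu\|$ and $\gamma=\epsilon^{5/2}\|u\|$. Then $\Psi=\alpha^2+\beta^2+\gamma^2$ and $\|k\|\le\epsilon^{-3/2}\beta$. By (10),
$$\langle g,Kg\rangle=\langle g+k,K(g-k)\rangle=\epsilon^5\langle g+k,u\rangle\le\epsilon\gamma(\alpha+\beta)\le\epsilon\Psi.$$
Substituting into (9) gives $\Psi^2\le N\,\mathrm{Var}(T)(1+\epsilon)\Psi$. ∎

*Proof of Theorem 3.* Averaged over the library, step 2 of Algorithm 1 follows $\mathcal A$ with probability $(1-2\epsilon)(1-\epsilon)\ge1-3\epsilon$. Its expected cost is then $C/N$. In the remaining cases it is at most $\bar c$. This proves the cost bound. The operation count follows from (6)–(8).

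For the variance, give $\mathcal A'$ the output $T'=\chi(T-\mathbf ET)/(1-\epsilon)$. This has mean zero, variance $\mathrm{Var}(T)/(1-\epsilon)$, and the same function $\phi$ as $T$. Apply Lemma 9 to $\mathcal A'$, and let $g$ be $v-Ku$ minus its mean. With $s_1^2=s^2(1+\epsilon)/(1-\epsilon)$, we have
$$\|g\|\le s_1,\qquad\|DKu\|\le\epsilon^{3/2}s_1,\qquad\|u\|\le\epsilon^{-5/2}s_1. \tag{11}$$

Let $\bar u=\mathbf E\sum_{j\ne I}u(\tau_j)$ and
$$Y=NT'-\sum_{j\ne I}u(\tau_j)+\bar u.$$
By $(\star)$, $\mathbf E(Y\mid\tau,\xi)=g(\tau)$, and hence $\mathbf E(Y\mid\xi)=\phi-DKu$. Since $\mathbf E(\sum_j|u(\tau_j)|)^2\le N^2\|u\|^2$, we also have
$$\|Y\|\le\sqrt N\,s_1+N\|u\|\le2N\epsilon^{-5/2}s_1.$$
By the choice of $R$,
$$\sqrt{B/(\epsilon R)}\;\|Y\|\le\epsilon s_1. \tag{12}$$

Writing $\xi^r_j$ for the library records, choose $a_0=\psi$ and
$$a(r,j,S)=-u\big(S,(\xi^r_j)_S\big)\quad(j\ne I^r),\qquad a(r,I^r,S)=\bar u-\frac{N\chi^r\,\mathbf E(T)}{1-\epsilon}. \tag{13}$$
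For a new record $\xi$, each triple $(\xi,S^r,Y^r)$ then has the law of $(\xi_I,S_I,Y)$. Given $\xi$, the pairs $(S^r,Y^r)$ are independent.

Put $g_S=g(S,\xi_S)$ and $\bar Y=R^{-1}\sum_rY^r$. For every $S$, equation (8) can be written as
$$U_S=\hat p_Sg_S+\frac1R\sum_r(Y^r-g_S)\mathbf I(S^r=S)+\mathbf I(S=[L])\,(F-\psi-\bar Y).$$
We have $\mathbf E(W-\psi)^2=\mathbf E\sum_SU_S^2/p_S$, whose square root is a norm of $(U_S)$. We bound the three terms in this norm.

* Since $p_S\ge(1-2\epsilon)\hat p_S$ and $\mathbf E\sum_S\hat p_Sg_S^2=\|g\|^2$, the first has norm at most $s_1/\sqrt{1-2\epsilon}$.
* Given $\xi$, the summands of the second are independent with mean zero. Since $p_S\ge\epsilon/B$, its squared norm is at most $B\,\mathbf E(Y-g(\tau))^2/(\epsilon R)$. By (12), its norm is at most $\epsilon s_1$.
* Since $p_{[L]}\ge\epsilon$, the third has norm at most $\epsilon^{-1/2}(b+\|DKu\|+\|Y\|/\sqrt R)$. By (11) and (12), this is at most $b/\sqrt\epsilon+2\epsilon s_1$.

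For $\epsilon\le1/8$ we have $s_1\le(1+1.1\epsilon)s$ and $(1-2\epsilon)^{-1/2}\le1+1.25\epsilon$. The three norms therefore sum to at most
$$(1+1.1\epsilon)(1+4.25\epsilon)s+b/\sqrt\epsilon\le(1+6\epsilon)s+b/\sqrt\epsilon.\qquad∎$$

### A.2 Theorem 5

*Proof.* We improve a weighting until no replay of $\mathcal A$ can improve it further. If its variance were then still large, we could perturb $P$ so that $\bar G$ moves by more than $2\delta$ without $\mathcal A$ noticing.

Rescale $G$, $T$ and $\delta$ so that $H=1$. Then $1/N\le\delta\le1$. Stop $\mathcal A$ just before any request that would take its cost above $10C$. All replays below use this truncated algorithm. Let $t_{\mathcal A}=-1/2$ if it finishes without being stopped and $|T-\bar G|\le\delta$, and let $t_{\mathcal A}=1/2$ otherwise. Reliability and Markov's inequality give $\mathbf E_P(t_{\mathcal A})\le-0.3$.

If $P/2\le Q\le3P/2$ and $\mathbf E_Q(F)>3\delta$, then $\bar G(Q)-\bar G=Z\,\mathbf E_Q(F)/\mathbf E_Q(w)>2\delta$. Reliability gives $\mathbf E_Q(t_{\mathcal A})\ge0.4$, and so
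$$\mathbf E_Q(t_{\mathcal A})-\mathbf E_P(t_{\mathcal A})\ge0.7. \tag{14}$$

**Step 1: Guarded weightings.** Set
$$\gamma=\frac1{4N\delta},\qquad\Gamma=8N\delta,\qquad\lambda=\frac{40N^2\delta^2}C,\qquad\zeta=\frac{\delta^2}{LN^2}.$$
A *policy* is a family $\rho_l(x,y_1,\dots,y_l)\ge0$ summing to one on every record. Its cost is $c(\rho)=\mathbf E\sum_l\rho_lc_l$. Its *guarded* version is
$$\rho_l^\circ=(1-2\gamma)\rho_l+\frac\gamma{L+1}+\gamma\,\mathbf I(l=L).$$
The conditions on $N$ and $C$ give $\rho^\circ\ge\rho/2$ and $c(\rho^\circ)\le c(\rho)+C/(2N)$. Guarded policies form a convex set.

For a weighting $(p_l,W_l)$ with $p$ guarded, put
$$U_l=p_lW_l,\qquad V=\mathbf E\sum_lU_l^2/p_l,\qquad\Phi=V+\lambda c(p).$$
Since $\mathbf E(F)=0$, $V$ is its variance. By Proposition 2, clipping the functions $m_l$ to $[-1,1]$ does not increase $\Phi$, and ensures that $|W_l|\le2/\gamma=\Gamma$.

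**Step 2: Local improvement.** Start from the guarded version of the policy that stops at level zero, with $m_l=0$ for $l<L$. Call a function of $(x,y_1,\dots,y_l)$ *cheap* if it can be computed from the current $p_l$ and $W_l$ using one replay in a stored context and $O(N+L)$ operations with stored numbers. The implied constant is fixed, and large enough for the explicit functions used below.

We allow two moves, each followed by clipping.

1. Add $te$ to some $U_l$ with $l<L$, and subtract it from $U_L$, where $e$ is cheap and $|e|\le1$.
2. Keep the $U_l$ fixed and replace $p$ by $(1-t)p+t\rho^\circ$, where $\rho$ is a cheap policy.

Both preserve (2). At $t=0$ the derivatives of $\Phi$ are, respectively,
$$2\,\mathbf E\big((W_l-W_L)e\big)\qquad\text{and}\qquad\mathbf E\sum_l(\rho^\circ_l-p_l)(\lambda c_l-W_l^2).$$
Guarded probabilities are at least $\gamma/(L+1)$, and $|U_l|\le\Gamma$. So the second derivatives on $0\le t\le1$ are bounded by some $\Lambda=O(L^4N^5)$, which we take to be at least one.

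Whenever a first derivative is below $-\zeta$, make that move with $t=\zeta/\Lambda$. This lowers $\Phi$ by at least $\zeta^2/(2\Lambda)$. Initially $\Phi=O(N^2)$, and always $\Phi\ge0$, so the process ends after polynomially many moves. The final weighting is evaluated, level by level, by repeating the stored moves. This gives the stated complexity.

When the process ends, we have
$$\big|\mathbf E\big((W_L-W_l)e\big)\big|\le\zeta \tag{15}$$
for every cheap $e$ at level $l$ with $|e|\le1$. For every cheap policy $\rho$, we also have
$$\tfrac12\,\mathbf E\sum_l\rho_lW_l^2+\lambda c(p)\le V+\lambda c(\rho)+21N\delta^2, \tag{16}$$
where we used $\lambda C/(2N)+\zeta\le21N\delta^2$.

It now suffices to show that $V<900N\delta^2$. Indeed, (16) for the policy that stops at level zero then gives $c(p)\le921N\delta^2/\lambda\le30C/N$.

**Step 3: A perturbation.** Suppose that $V\ge900N\delta^2$. Put
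$$\kappa=4\delta/V,\qquad\bar W=\mathbf E(W_L),\qquad h_l=\kappa(W_l-\bar W),\qquad h=h_L.$$
Then $\mathbf E(h)=0$ and $|h_l|\le2\kappa\Gamma\le1/2$. Apply (15) with $e=p_l$ and with $e=p_lW_l/\Gamma$, sum over $l$, and use (2). This gives
$$|\bar W|\le L\zeta,\qquad\mathbf E(hF)=\kappa\,\mathbf E(W_LF)\ge\kappa(V-L\Gamma\zeta)>3\delta.$$

Let $\mathbf E_t$ denote expectation when records have law $Q_t=(1+th)P$. By (14) and the mean value theorem, there is $t\in[0,1]$ with
$$\sum_i\mathbf E_t\big(t_{\mathcal A}\,k_L(\xi_i)\big)\ge0.7,\qquad\text{where }k_l=\frac{h_l}{1+th_l}. \tag{17}$$
Note that $|k_l|\le1$ and $\mathbf E_t(k_L)=0$.

Let $l_i$ be the level reached by proposal $i$, and put $X_i=k_{l_i}(\xi_i)$. Suppose that $|Y|\le1$ and that, for each fixed context of $i$, the value of $Y$ can be read from the replay and stored numbers. We claim that
$$\big|\mathbf E_t\big((k_L(\xi_i)-X_i)Y\big)\big|\le2\kappa L\zeta\le\frac1{100N^2}. \tag{18}$$
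To see this, fix the context and use the identity
$$(1+th)(k_L-k_l)=\kappa\,\frac{W_L-W_l}{1+th_l}.$$
For each $l<L$, apply (15) to $e=Y\,\mathbf I(l_i=l)/(2(1+th_l))$. By Lemma 6 this is a cheap function at level $l$, and $|e|\le1$. Summing over $l$ and averaging over contexts gives (18).

Taking $Y=t_{\mathcal A}$ in (18), and using (17), gives $\mathbf E_t(t_{\mathcal A}\sum_iX_i)\ge0.69$. Since $|t_{\mathcal A}|=1/2$, it follows that $\mathbf E_t(\sum_iX_i)^2\ge1.9$.

For $i\ne j$, apply (18) at position $i$ with $Y=X_j$, and then at position $j$ with $Y=k_L(\xi_i)$. Both choices are allowed, because the values of $k_0,\dots,k_L$ on the records of a context can be stored. Since $\mathbf E_t(k_L(\xi_i)k_L(\xi_j))=0$, we get $|\mathbf E_t(X_iX_j)|\le1/(50N^2)$. Therefore
$$\sum_i\mathbf E_t(X_i^2)>1. \tag{19}$$

**Step 4: The contradiction.** Each position $i$ and context define the cheap policy $\rho_l=\mathbf I(l_i=l)$. Average over uniform $i$ and over contexts drawn under $Q_t$. The truncated algorithm costs at most $10C$, and $P\le2Q_t$, so the average of $c(\rho)$ is at most $20C/N$. By (16), the average of $\mathbf E\sum_l\rho_lW_l^2$ is at most $2V+1642N\delta^2$.

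Finally, $(1+th)k_l^2\le12\kappa^2(W_l^2+\bar W^2)$ and $\bar W^2\le N\delta^2$. Hence
$$\sum_i\mathbf E_t(X_i^2)\le12N\kappa^2\big(2V+1643N\delta^2\big)\le48N\kappa^2V=\frac{768N\delta^2}V<1,$$
which contradicts (19). ∎

### A.3 Theorem 7

*Proof.* The probabilities $p_S$ do not depend on $a$, so the cost bound is unchanged. For the variance we use the standard analysis of gradient descent for quadratic losses (Cesa-Bianchi et al., 1996).

Each $U_S$ is affine in $a$, with $\|\nabla U_S\|^2\le1+N/R\le2$. Since $\sum_S1/p_S\le B^2/\epsilon$, the Cauchy–Schwarz inequality gives $\|\nabla\ell\|^2\le8B^2\ell/\epsilon$.

Let $a^\star$ be the coefficients (13), with $a_0^\star=\psi$. Let $a^{(k)}$ be the iterates, $\ell_k$ the loss on training record $k$, and $\alpha=\epsilon^2/(4B^2)$ the step size. Expanding $\|a^{(k+1)}-a^\star\|^2$, using convexity and summing over $k$ gives
$$\sum_k\big[\ell_k(a^{(k)})-\ell_k(a^\star)\big]\le\frac{\|a^\star\|^2}{2\alpha}+\frac\alpha2\sum_k\|\nabla\ell_k(a^{(k)})\|^2\le\frac{2B^2}{\epsilon^2}\|a^\star\|^2+\epsilon\sum_k\ell_k(a^{(k)}).$$
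Record $k$ is independent of $a^{(k)}$ and of the library. By Jensen's inequality, the averaged iterate $\bar a$ therefore satisfies, on a new record,
$$\mathbf E\,\ell(\bar a;\xi)\le\frac1{1-\epsilon}\Big[\mathbf E\,\ell(a^\star;\xi)+\frac{2B^2\,\mathbf E\|a^\star\|^2}{\epsilon^2n}\Big].$$
The left-hand side bounds the expected variance, and Theorem 3 bounds $\mathbf E\,\ell(a^\star;\xi)$.

It remains to bound $\mathbf E\|a^\star\|^2$. Under $\mathcal A'$, every set has conditional probability at least $\epsilon/B$ given the record. Hence $\sum_S\mathbf E\,u(S,\xi_S)^2\le B\|u\|^2/\epsilon$. Using $|\bar u|\le N\|u\|$ and (11), we obtain
$$\mathbf E\|a^\star\|^2\le\psi^2+\frac{RNB}\epsilon\|u\|^2+2RBN^2\big(\|u\|^2+2(\mathbf ET)^2\big)=O(RBN^3\epsilon^{-6})\big(\psi^2+\mathbf E(T^2)\big).$$
Substituting $R=O(BN^2\epsilon^{-8})$ completes the proof. ∎
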